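\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\sym}{\mathrm{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Haf}{\operatorname{Haf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\detp}{\operatorname{det}_{+}}

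\begin{document}

\title[Pointwise hiding with fixed unequal squeezing]{Pointwise hiding of nearly linear size submatrices in Gaussian boson sampling with fixed unequal squeezing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hiding property of Gaussian boson sampling (GBS) on $M$ modes compares an $N\times N$ submatrix of the matrix governing the output probabilities with a complex symmetric Gaussian matrix. For a Haar random interferometer and $K$ equally squeezed inputs, Shou, Gorshkov, Galitski and Miller proved hiding in total variation for $N=o(\sqrt K)$. They also showed that the pointwise bound $f\le(1+o(1))g$ between the two densities fails for $K=\alpha M$, $\alpha<1/2$.

We study how far hiding extends when the squeezing parameters may be unequal but are fixed in advance. We give one input state, depending only on $M$, for which $f\le M^{O((N/M)^{1/3})}g$ for all $N\le M/3$. The pointwise bound therefore holds for $N=o(M/\log^3M)$. Only the logarithm can be improved: for $4\le N\le M$, the least total variation error over all fixed squeezing parameters is $(N/M)^2$, up to factors polylogarithmic in $M/N$. For equal squeezing, we prove the pointwise bound for every $K\ge M/2$ when $N=o(M^{1/5})$, and show that for $K=\alpha M$ with fixed $\alpha>1/2$ it holds exactly when $N=o(M^{1/3})$.
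\end{abstract}

\maketitle

\section{Introduction}

In Gaussian boson sampling \cite{HKS}, single-mode squeezed vacuum states with squeezing parameters $s_1,\ldots,s_M\ge0$ pass through an interferometer given by an $M\times M$ unitary $U$, and the photons leaving each mode are counted. The outcome $\mathbf n=(n_1,\ldots,n_M)$ has probability \cite{HKS,KHS}
\begin{align}\label{eqn:prob}
\P[\mathbf n]=\frac{\big|\Haf[(U\diag(\tanh s_i)U^T)_{\mathbf n,\mathbf n}]\big|^2}{\prod_{i=1}^M n_i!\cosh s_i},
\end{align}
where $\Haf$ is the hafnian and the subscript means that row and column $i$ are taken $n_i$ times. An outcome with $N$ occupied modes thus depends on an $N\times N$ principal submatrix. Hardness arguments in the style of Aaronson and Arkhipov \cite{AA} take $U$ Haar random and need this submatrix, after rescaling, to look Gaussian. This \emph{hiding} property has two forms:
\begin{enumerate}
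\item The submatrix is close to a Gaussian matrix in total variation distance (TVD).
\item The density $f$ of the submatrix and the Gaussian density $g$ satisfy $f\le(1+o(1))g$ pointwise. This implies (1), and it is the hypothesis of the rejection sampling step in \cite[Lemmas 5.7, 5.8]{AA}.
\end{enumerate}

Earlier results concern $K$ equally squeezed modes and $M-K$ vacuum modes. For $K=M$, Shou, Miller and Galitski \cite{SMG} proved (1) for $N=o(\sqrt M)$ and (2) for $N=o(M^{1/3})$. For general $K$, Shou, Gorshkov, Galitski and Miller \cite{SGGM} proved (1) with error $O(N/\sqrt K)$. Zhao \cite{Zhao} then obtained the error $O(N^2/M)$, uniformly in $K$, when the target is the product $GG^T$ of an $N\times K$ Gaussian matrix with its transpose. All of these bounds need $N=o(\sqrt M)$, the scale in the hiding conjecture of \cite{DMV}. Property (2) is more fragile. By \cite[Proposition 1.3]{SGGM}, it fails by an exponential factor for $K=\alpha M$ with $0<\alpha<1/2$, even when $N=1$. The range $M/2\le K<M$ was left open there.

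The squeezing parameters in \eqref{eqn:prob} need not be equal. If they may depend on the instance, one can program a Gaussian matrix into the device and avoid the hiding question, as is done in \cite{KHS,GBA}. We keep the input state fixed, so that the Haar unitary is the only source of randomness, and ask how large a submatrix can be hidden. We show that for a suitable input state even the strong form (2) holds up to $N=o(M/\log^3M)$, and that no choice of squeezing parameters gives the weak form (1) for $N$ proportional to $M$.

\subsection{Preliminaries}

Let $\sym_n$ be the space of $n\times n$ complex symmetric matrices, with the real inner product $\operatorname{Re}\Tr(X^\dagger Y)$. Its standard Gaussian element $\Gb_n$ has density proportional to $e^{-\Tr(Z^\dagger Z)/2}$. The entries of $\Gb_n$ on and above the diagonal are independent circular complex Gaussians, of variance $2$ on the diagonal and $1$ elsewhere. We write $g$ for the density of $\Gb_N$.

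A \emph{profile} is a deterministic vector $h=(h_1\ge\cdots\ge h_M\ge0)$. It describes the input states with $\tanh s_i=\tau\sqrt{h_i}$, where the free parameter $0<\tau<h_1^{-1/2}$ sets the mean photon number. For Haar random $U\in\mathrm U(M)$, let
\begin{align*}
A(h):=U\diag(\sqrt{h_1},\ldots,\sqrt{h_M})U^T,\qquad Z_N(h):=\text{the top left $N\times N$ submatrix of $A(h)$}.
\end{align*}
Any rescaling of the submatrix is included in the choice of $h$. The setting of \cite{SGGM} is the profile $h^{(K)}$ with $K$ entries equal to $M^2/K$ and the others zero. If $Z_N(h)$ has a density $f_h$, define the \emph{density ratio}
\begin{align*}
\D_N(h):=\operatorname*{ess\,sup}_{Z\in\sym_N}\frac{f_h(Z)}{g(Z)},
\end{align*}
and otherwise set $\D_N(h)=\infty$. Then $d_\tv(Z_N(h),\Gb_N)\le\D_N(h)-1$. Taking marginals shows that $\D_N(h)$ is nondecreasing in $N$.

Let $\pi_n$ be the probability measure on $\{\lambda_1>\cdots>\lambda_n>0\}$ with density proportional to
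\begin{align}\label{eqn:pi}
\prod_{i<j}(\lambda_i-\lambda_j)\prod_ie^{-\lambda_i/2}.
\end{align}
This is the law of the squared singular values of $\Gb_n$ \cite{Hua}. It is also the law of the eigenvalues of an $n\times n$ real Wishart matrix with $n+1$ degrees of freedom. Our example is the \emph{mean Wishart profile}
\begin{align*}
h^*_i:=\E\lambda_i,\qquad\lambda\sim\pi_M.
\end{align*}

\subsection{Main results}

The constants $C,c>0$ below are absolute unless they carry a subscript.

\begin{thm}[pointwise hiding at nearly linear size]\label{thm:main}
For all sufficiently large $M$ and all $1\le N\le M/3$,
\begin{align*}
\D_N(h^*)\le M^{C(N/M)^{1/3}}.
\end{align*}
In particular, $f_{h^*}\le(1+o(1))g$ if $N=o(M/\log^3M)$.
\end{thm}

\begin{rmk}
\begin{enumerate}[(i)]
\item Given a sample $X$ of $\Gb_N$, accept it with probability $f_{h^*}(X)/(\D_N(h^*)g(X))$, and then draw $U$ conditioned on $Z_N(h^*)=X$. For $N=o(M/\log^3M)$ this succeeds with probability $1-o(1)$, and on success $U$ is exactly Haar distributed. We make no claim about the running time of this procedure.
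\item For $N$ proportional to $M$, the theorem still transfers Gaussian probability bounds at polynomial cost and with no additive error. For example, for even $N$, any $z\in\C$ and $\varepsilon>0$, the event $|\Haf\Gb_N-z|\le\varepsilon\sqrt{(N-1)!!}$ has probability at most $\sqrt{2N/\pi}\,\varepsilon^2$ \cite{Pant,Zhao2}. So the same event for $Z_N(h^*)$ has probability at most $M^{C}\varepsilon^2$ for all even $N\le M/3$.
\item With many more than $\sqrt M$ photons, typical outcomes have collisions. A hardness argument in this range would also need a conjecture about hafnians with repeated rows and columns; compare \cite{GBA,BBD}. We treat only the hiding step.
\end{enumerate}
\end{rmk}

The next theorem limits every fixed input state. It shows that the range in Theorem~\ref{thm:main} is optimal up to the factor $\log^3M$, and it locates the TVD threshold exactly.

\begin{thm}[optimal hiding error]\label{thm:opt}
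For all $4\le N\le M$,
\begin{align*}
\frac{c\,(N/M)^2}{\log^4(eM/N)}\le\inf_h d_\tv(Z_N(h),\Gb_N)\le C\,(N/M)^2,
\end{align*}
where the infimum is over all profiles. Hence some sequence of profiles hides $\Gb_N$ with vanishing TVD if and only if $N=o(M)$.
\end{thm}

The upper bound is proved by averaging, and we do not claim it for $h^*$ itself. Whether some profile has $\D_N(h)=1+o(1)$ throughout the range $N=o(M)$ remains open.

The shape of our example is forced. Recall that the Catalan numbers $\mathrm{Cat}_k$ are the moments of the Marchenko--Pastur law on $[0,4]$.

\begin{prop}[necessary conditions on the profile]\label{prop:forced}
Suppose $\D_N(h)\le2$. Then for every $1\le k\le N$,
\begin{align}\label{eqn:moments}
\bigg|\frac1M\sum_{i=1}^M\Big(\frac{h_i}M\Big)^k-\mathrm{Cat}_k\bigg|\le C_k\frac{M^{k-1}}{N^k}.
\end{align}
Consequently, for each integer $r\ge1$:
\begin{enumerate}[(i)]
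\item If at most $\alpha M$ modes are squeezed and $\alpha<\frac r{r+1}$, then $N\le C_{r,\alpha}M^{1-1/(2r)}$.
\item If $h$ takes at most $r$ distinct nonzero values, then $N\le C_rM^{1-1/(2r+1)}$.
\end{enumerate}
\end{prop}

So pointwise hiding with $N=M^{1-o(1)}$ requires squeezing almost all modes, with an unbounded number of different strengths. Our last result returns to equal squeezing. It shows that the restriction $\alpha<1/2$ in \cite[Proposition 1.3]{SGGM} cannot be relaxed, and that the exponent $1/3$ in \cite{SMG} cannot be raised.

\begin{prop}[equal squeezing with $K\ge M/2$]\label{prop:equal}
Let $M/2\le K\le M$ and $1\le N\le cM$. Then
\begin{align}\label{eqn:equal}
\log\D_N(h^{(K)})\le C\min\bigg\{\frac{N^3}{2K-M},\ \sqrt{\frac{N^5}M}\bigg\},
\end{align}
where the first term is $+\infty$ if $2K=M$. If $K\ge(\frac12+\eta)M$ for some $\eta>0$, and $C_\eta\le N\le c_\eta M$, then also $\log\D_N(h^{(K)})\ge c_\eta N^3/M$. Thus for fixed $\eta$ and such $K$, we have $\D_N(h^{(K)})\to1$ if and only if $N=o(M^{1/3})$.
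\end{prop}

Pointwise Gaussian bounds for projections of invariant measures go back to Diaconis and Freedman \cite{DF} for the sphere. Their proof, like those in \cite{AA,SMG}, uses a closed formula for the density. Gaussian approximation for the entries of invariant matrices with a general fixed spectrum was studied by Meckes and Meckes \cite{MM}, using Stein's method, which does not give pointwise bounds.

The idea behind Theorem~\ref{thm:main} is that $g=\E f_\lambda$ for $\lambda\sim\pi_M$. If $f_h$ were convex in $h$, Jensen's inequality would give $f_{h^*}\le g$. It is not convex, but we only need the comparison at a point where the ratio is largest, and there maximality itself controls the failure of convexity.

\subsection{Outline}
Throughout, $\rho:=N/M$, and constants may change from line to line.
\begin{itemize}
\item Section~\ref{sec:formula} gives an integral formula for $f_h/g$.
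\item Section~\ref{sec:main} proves Theorem~\ref{thm:main}, using a variance bound for Wishart eigenvalues.
\item Section~\ref{sec:opt} proves Theorem~\ref{thm:opt} and Proposition~\ref{prop:forced}.
\item Section~\ref{sec:equal} proves Proposition~\ref{prop:equal}.
\item Appendix~\ref{sec:var} proves the variance bound.
\end{itemize}

\section{A formula for the density ratio}\label{sec:formula}

The same unitary acts on both sides of $A(h)$. We first pass to a real model in which the two sides are independent. Let $O\in\mathrm O(M)$ and $O'\in\mathrm O(M+1)$ be independent Haar matrices, and let $Y_N(h)$ be the top left $N\times(N+1)$ submatrix of $O\,(\diag(\sqrt h)\ \ 0)\,O'$.

\begin{lem}\label{lem:real}
The singular values of $Z_N(h)$ and of $Y_N(h)$ have the same joint law.
\end{lem}

This reflects the known fact that spherical functions of flat symmetric spaces depend only on the Weyl group and the root multiplicities \cite{dJ}. We include a direct proof.

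\begin{proof}
Consider $\sym_n$ with the action $X\mapsto UXU^T$ of $\mathrm U(n)$, and $\R^{n\times(n+1)}$ with the two-sided action of $\mathrm O(n)\times\mathrm O(n+1)$. In both Euclidean spaces the orbits are labelled by the singular values $\sigma_1,\ldots,\sigma_n$. Where these are distinct and positive, their gradients are orthonormal. By \eqref{eqn:pi}, Lebesgue measure pushes forward in both cases to a multiple of $\omega(\sigma)\,d\sigma$, with $\omega=\prod_i\sigma_i\prod_{i<j}|\sigma_i^2-\sigma_j^2|$. Hence in both spaces the Laplacian $\Delta$ acts on invariant functions as $\omega^{-1}\sum_i\partial_i\,\omega\,\partial_i$.

In either space put $J_n(x,y):=\int e^{\langle x,ky\rangle}dk$, an average over the group. Let $G$ be the standard Gaussian element and $F$ a symmetric polynomial in the squared singular values. Then
\begin{align*}
\E[F(G)J_n(G,y)]=\E[F(G)e^{\langle G,y\rangle}]=e^{|y|^2/2}\,\E F(G+y)=e^{|y|^2/2}(e^{\Delta/2}F)(y).
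\end{align*}
The right side is the same function of the singular values of $y$ in the two spaces. Such $F$ are dense in $L^2(\pi_n)$, and $J_n(\cdot,y)$ is continuous and square integrable. So the two functions $J_n$ agree as functions of the singular values of $x$ and $y$.

Let $\tilde Y$ be an invariant random element of $\R^{N\times(N+1)}$ with the same singular values as $Z=Z_N(h)$. Given $T'\in\R^{N\times(N+1)}$, choose $T\in\sym_N$ with the same singular values. Padding $T$ and $T'$ with zeros where needed, we get
\begin{align*}
\E e^{\langle T',\tilde Y\rangle}=\E J_N(T,Z)=\E e^{\langle T,Z\rangle}=J_M(T,\diag(\sqrt h))=\E e^{\langle T',Y_N(h)\rangle}.
\end{align*}
Thus $\tilde Y$ and $Y_N(h)$ have the same law.
\end{proof}

From now on $V$ is a uniformly random real $M\times N$ matrix with orthonormal columns. For a real symmetric matrix $R$, let $\detp R$ be $\det R$ if $R>0$, and $0$ otherwise. Set
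\begin{align*}
S_h:=V^T\diag(h)V,\qquad a:=\frac{M-N}2,\qquad p:=\frac{M-2N-1}2.
\end{align*}
If $M\ge6$ and $N\le M/3$, then $p\ge M/12$.

\begin{lem}\label{lem:formula}
Let $M\ge6$ and $N\le M/3$. There is a constant $c_{M,N}$ such that the functions
\begin{align}\label{eqn:L}
L_h(W):=c_{M,N}\,e^{\Tr W/2}\,\E_V\big[(\det S_h)^{-a}\detp(S_h-W)^p\big],
\end{align}
defined for profiles with $h_N>0$ and all real symmetric $N\times N$ matrices $W$, satisfy the following.
\begin{enumerate}[(i)]
\item $f_h(Z)/g(Z)=L_h(W)$, where $W$ is the diagonal matrix of squared singular values of $Z$.
\item For $\lambda\sim\pi_M$, we have $\E L_\lambda(W)\le1$ for every $W$, with equality if $W\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V^T$ be the first $N$ rows of $O$. Then $S_h>0$ almost surely. We use a polar decomposition as in \cite[Lemma 2.2]{SGGM}. The matrix $V^T(\diag(\sqrt h)\ \ 0)$ equals $S_h^{1/2}$ times a matrix with orthonormal rows, and the latter can be absorbed into $O'$. Therefore
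\begin{align}\label{eqn:polar}
Y_N(h)\overset d=S_h^{1/2}X,
\end{align}
where $X$ is an $N\times(N+1)$ submatrix of a Haar matrix in $\mathrm O(M+1)$, independent of $V$. The density of $X$ is proportional to $\detp(I-XX^T)^p$ \cite[Chapter 7]{Eaton}. The map $X\mapsto S_h^{1/2}X$ has Jacobian $(\det S_h)^{(N+1)/2}$, and $p+(N+1)/2=a$. So for a constant $c_{M,N}$ not depending on $h$, the law of $Y_N(h)$ has density $L_h(YY^T)$ with respect to the standard Gaussian measure. This density is invariant, so it is also the density of the squared singular values with respect to $\pi_N$. Since $Z_N(h)$ and $\Gb_N$ are invariant too, Lemma~\ref{lem:real} gives (i).

For $\lambda\sim\pi_M$, the matrix $S_\lambda$ is a principal submatrix of a Wishart matrix. It is therefore itself Wishart with $M+1$ degrees of freedom, and has density proportional to $(\det S)^ae^{-\Tr S/2}$ on $S>0$. Substituting $R=S-W$ gives
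\begin{align*}
\E L_\lambda(W)=c'_{M,N}\int_{\{R>0,\ R>-W\}}(\det R)^pe^{-\Tr R/2}\,dR.
\end{align*}
For $W\ge0$ the second constraint is vacuous, so the right side is constant. The constant is $1$, because each $L_\lambda$ is a probability density with respect to $\pi_N$. For other $W$ the domain is smaller.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We need the following estimate, proved in Appendix~\ref{sec:var}.

\begin{lem}[eigenvalue variances]\label{lem:var}
Let $M\ge2$, $1\le N\le M$, and $\lambda\sim\pi_M$. If $q\in[0,1]^M$ and $\sum_iq_i\le N$, then
\begin{align*}
\sum_{i=1}^Mq_i\Var(\lambda_i)\le CN^{1/3}M^{2/3}\log M.
\end{align*}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=L_{h^*}$ and $S=S_{h^*}$. Only $W\ge0$ occur in Lemma~\ref{lem:formula}(i), but we maximize $L$ over \emph{all} real symmetric $W$. This lets us perturb the maximizer in negative directions.

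\smallskip\noindent
\emph{1. The maximizer.} In the coordinates $\lambda_M$ and $\lambda_k-\lambda_{k+1}$, the density \eqref{eqn:pi} factors and $\lambda_M$ is exponential with rate $M/2$. So $h_M^*=2/M$ and $(2/M)I\le S\le h_1^*I$. It follows that $L$ is continuous and bounded by a multiple of $e^{\Tr W/2}\detp(h_1^*I-W)^p$, which tends to $0$ as $\|W\|\to\infty$. Hence $L$ attains a positive maximum at some $W_*$, and $\D_N(h^*)\le L(W_*)$.

Put $\Phi(S):=(\det S)^{-a}\detp(S-W_*)^p$. Let $\P_*$ be the probability measure with density proportional to $\Phi(S)$ with respect to the uniform law of $V$. Under $\P_*$, the matrix $R:=S-W_*$ is positive definite.

\smallskip\noindent
\emph{2. At the maximizer, $R$ is far from singular.} For a unit vector $u\in\R^N$ we have $\det(R+Muu^T)=(1+Mu^TR^{-1}u)\det R$. Maximality gives
\begin{align*}
L(W_*)\ge L(W_*-Muu^T)\ge e^{-M/2}L(W_*)\,\E_*(1+Mu^TR^{-1}u)^p.
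\end{align*}
By Markov's inequality, $\P_*[Mu^TR^{-1}u>b]\le e^{M/2}b^{-M/12}$ for $b\ge1$. The unit sphere has a $1/4$-net with at most $9^N$ points, and $\|R^{-1}\|$ is at most twice the maximum of $u^TR^{-1}u$ over the net. So for a large absolute constant $b$, the event
\begin{align*}
\mathcal B:=\{\|R^{-1}\|\le2b/M\}\qquad\text{has}\qquad\P_*[\mathcal B]\ge1-e^{-M}.
\end{align*}

\smallskip\noindent
\emph{3. Randomizing the profile.} Let $\lambda\sim\pi_M$ be independent of $V$. Set $\delta:=\lambda-h^*$ and $\Xi:=V^T\diag(\delta)V$, so that $S_\lambda=S+\Xi$. Each $\sqrt{\lambda_i}$ is a $1$-Lipschitz function of an $M\times(M+1)$ standard Gaussian matrix, with mean at most $3\sqrt M$. By Gaussian concentration, the event
\begin{align*}
\mathcal E:=\Big\{\max_i|\delta_i|\le\frac M{4b}\Big\}\qquad\text{has}\qquad\P[\mathcal E^c]\le Ce^{-cM}.
\end{align*}
Since $\E\delta_i=0$ and $\E\delta_i^2\le CM^2$, the Cauchy--Schwarz inequality gives $|\E[\delta_i\mid\mathcal E]|\le Ce^{-cM}$.

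On $\mathcal B\cap\mathcal E$ we have $\|R^{-1/2}\Xi R^{-1/2}\|\le1/2$. Apply $\log(1+x)\ge x-x^2$ to the eigenvalues of this matrix, and $\log(1+x)\le x$ to those of $S^{-1/2}\Xi S^{-1/2}$. This gives
\begin{align}\label{eqn:taylor}
\log\frac{\Phi(S+\Xi)}{\Phi(S)}\ge\Tr\big[(pR^{-1}-aS^{-1})\Xi\big]-\frac{2b^2}M\|\Xi\|_\hs^2.
\end{align}
Fix $V\in\mathcal B$ and average over $\lambda$ conditioned on $\mathcal E$. As $\|pR^{-1}-aS^{-1}\|\le CM^2$, the first term contributes $O(e^{-cM})$. For the second, let $q_i:=(VV^T)_{ii}$. These numbers lie in $[0,1]$ and sum to $N$, and
\begin{align*}
\|\Xi\|_\hs^2\le\|\diag(\delta)V\|_\hs^2=\sum_iq_i\delta_i^2.
\end{align*}
By Lemma~\ref{lem:var}, the conditional mean of the right side of \eqref{eqn:taylor} is at least $-C\rho^{1/3}\log M$, for every $V\in\mathcal B$.

\smallskip\noindent
\emph{4. Jensen's inequality.} Lemma~\ref{lem:formula}(ii) and convexity of the exponential now give
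\begin{align*}
1\ge\E L_\lambda(W_*)&\ge L(W_*)\,\P[\mathcal E]\ \E_*\bigg[\mathbf 1_{\mathcal B}\,\E\Big[\frac{\Phi(S+\Xi)}{\Phi(S)}\,\Big|\,V,\mathcal E\Big]\bigg]\\
&\ge L(W_*)\,(1-Ce^{-cM})\,e^{-C\rho^{1/3}\log M}.
\end{align*}
Since $\rho\ge1/M$, the exponentially small term can be absorbed, and $L(W_*)\le M^{C\rho^{1/3}}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt} and Proposition~\ref{prop:forced}}\label{sec:opt}

\subsection{The lower bound}

The obstruction is that $\|A(h)\|_\hs$ is deterministic, while $\|\Gb_M\|_\hs$ fluctuates. We detect this in a submatrix by polynomial extrapolation in the size of the submatrix.

Fix any profile $h$, and suppose $d_\tv(Z_N(h),\Gb_N)\le\delta$ with $0<\delta\le1/200$. It suffices to prove
\begin{align}\label{eqn:goal}
\delta\log^4(1/\delta)\ge c\rho^2.
\end{align}
Indeed, \eqref{eqn:goal} gives $\sqrt\delta\ge c\rho^2$, so $\log(1/\delta)\le C\log(e/\rho)$, and substituting back gives the bound in the theorem. We write $A=A(h)$, $Z_n=Z_n(h)$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

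\smallskip\noindent
\emph{1. Bounds on the profile.} We claim that
\begin{align}\label{eqn:apriori}
h_1\le CM^2/N,\qquad\sum_ih_i\le CM^2.
\end{align}
Write $Z_N=\sum_i\sqrt{h_i}\,u_iu_i^T$, where $u_i\in\C^N$ is the top of the $i$th column of $U$. Multiplying a column by $\sqrt{-1}$ preserves Haar measure and flips the sign of one term. So we may attach independent random signs to the terms.

The variable $|u_1|^2$ has mean $\rho$ and second moment at most $2\rho^2$. By the Paley--Zygmund inequality, $|u_1|^2\ge\rho/2$ with probability at least $1/8$. For at least one sign of the first term, $\|Z_N\|\ge\sqrt{h_1}|u_1|^2$. Hence $\P[\|Z_N\|\ge\sqrt{h_1}\rho/2]\ge1/16$. On the other hand, $\P[\|\Gb_N\|>C\sqrt N]\le1/200$. This proves the first bound.

For the second, $\E|A_{11}|^2=2\sum_ih_i/(M(M+1))$. Averaging over the signs gives
\begin{align*}
\E|A_{11}|^4\le3\Big(\sum_ih_i\Big)^2\E|U_{11}|^8\le18\,(\E|A_{11}|^2)^2.
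\end{align*}
So $|A_{11}|^2\ge\frac12\E|A_{11}|^2$ with probability at least $1/72$. Comparison with $(\Gb_N)_{11}$ gives $\E|A_{11}|^2\le C$.

\smallskip\noindent
\emph{2. Concentration.} Haar measure on $\mathrm U(M)$, with the Hilbert--Schmidt metric, satisfies a log-Sobolev inequality with constant $C/M$ \cite[Chapter 5]{Meckes}. This gives Gaussian concentration of Lipschitz functions and, by \cite{AS}, the bound
\begin{align}\label{eqn:AS}
\|F-\E F\|_q\le C\sqrt{q/M}\,\big\||\nabla F|\big\|_q,\qquad q\ge2.
\end{align}
Let $\Gamma$ be the operator norm of the first $N$ columns of $A$. For a unit vector $x\in\C^N\subset\C^M$, the function $|Ax|=|\diag(\sqrt h)U^Tx|$ is $\sqrt{h_1}$-Lipschitz in $U$. By \eqref{eqn:apriori}, its mean is at most $C\sqrt M$, and it exceeds its mean by $t\sqrt M$ with probability at most $e^{-cNt^2}$. A union bound over a $1/2$-net of size $25^N$ gives $\|\Gamma\|_q\le C\sqrt{qM}$.

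Let $T_n:=\|Z_n\|_\hs$. Along the curve $e^{tX}U$, the derivative of $A$ at $t=0$ is $XA+AX^T$. So $|\nabla T_n|\le2\Gamma$ for $n\le N$, and \eqref{eqn:AS} gives $\|T_n-\E T_n\|_q\le Cq$. The law of $T_n^2$ is within $\delta$ in TVD of that of $\|\Gb_n\|_\hs^2$, a chi-squared variable with $n(n+1)$ degrees of freedom. It follows that $|\E T_n-\sqrt{n(n+1)}|\le C$, and so
\begin{align*}
\xi:=\frac{T_n^2-n(n+1)}N\qquad\text{satisfies}\qquad\|\xi\|_q\le Cq^2.
\end{align*}
The variable $\xi'$ defined in the same way from $\Gb_n$ obeys the same bound. Couple them so that $\P[\xi\ne\xi']\le\delta$. H\"older's inequality gives $|\E\xi^j-\E\xi'^j|\le C\delta^{1-1/q}q^4$ for $j=1,2$. Taking $q=\log(1/\delta)$, we obtain
\begin{align}\label{eqn:varclose}
|\Var(T_n^2)-2n(n+1)|\le CN^2\delta\log^4(1/\delta),\qquad0\le n\le N.
\end{align}

\smallskip\noindent
\emph{3. Extrapolation.} For all $0\le n\le M$,
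\begin{align*}
\Var(T_n^2)=\sum_{i,j,k,l\le n}\operatorname{Cov}(|A_{ij}|^2,|A_{kl}|^2).
\end{align*}
By permutation invariance, each covariance depends only on which of the four indices coincide. Hence $e(n):=2n(n+1)-\Var(T_n^2)$ is a polynomial in $n$ of degree at most $4$. Since $T_M^2=\sum_ih_i$ is deterministic, $e(M)=2M(M+1)$. Lagrange interpolation at the five points $j\lfloor N/4\rfloor$, $0\le j\le4$, together with \eqref{eqn:varclose}, gives
\begin{align*}
2M(M+1)\le C(M/N)^4N^2\delta\log^4(1/\delta).
\end{align*}
This is \eqref{eqn:goal}. \qed

\subsection{The upper bound}

We expand the density ratio in multivariate Laguerre polynomials. For a partition $\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$ of $|\kappa|$ with at most $N$ parts, put
\begin{align*}
r_\kappa:=\prod_i\prod_{j=1}^{2\kappa_i}\frac{N+j-i}{M+j-i}.
\end{align*}
We identify $L^2(\pi_n)$ with the space of $\mathrm U(n)$-invariant square integrable functions of $\Gb_n$.

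\begin{lem}\label{lem:chi}
There is an orthonormal basis $(\ell_\kappa)$ of $L^2(\pi_M)$, indexed by partitions with at most $M$ parts, such that $\ell_\kappa$ lies in the Wiener chaos of order $2|\kappa|$ and, whenever $\D_N(h)<\infty$,
\begin{align*}
\chi^2(h):=\int\Big(\frac{f_h}g-1\Big)^2g=\sum_{\kappa\ne\emptyset,\ \kappa_{N+1}=0}r_\kappa\,\ell_\kappa(h)^2.
\end{align*}
\end{lem}

\begin{proof}
Let $\mathcal P_n$ be the space of holomorphic polynomials on $\sym_n$, with the Gaussian inner product. The Hua--Schmid decomposition \cite[Chapter XI]{FK} states that $\mathcal P_n=\bigoplus_\kappa\mathcal P_{n,\kappa}$, over partitions with at most $n$ parts. The summands are inequivalent irreducible $\mathrm U(n)$-modules. The module $\mathcal P_{n,\kappa}$ is homogeneous of degree $|\kappa|$, and its dimension $d_\kappa(n)$ is that of the representation with highest weight $2\kappa$. It is generated by $\prod_j(\det Z_{[j]})^{\kappa_j-\kappa_{j+1}}$, where $Z_{[j]}$ is the top left $j\times j$ submatrix. In particular $\mathcal P_{N,\kappa}\subset\mathcal P_{M,\kappa}$, and the hook content formula gives $d_\kappa(N)/d_\kappa(M)=r_\kappa$.

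Wick ordering, $F_1\otimes\bar F_2\mapsto\,:\!F_1\bar F_2\!:$, identifies the Hilbert--Schmidt operators on the completion of $\mathcal P_n$ with the square integrable functions of $\Gb_n$. It is unitary, commutes with $\mathrm U(n)$, and respects the inclusion $\mathcal P_N\subset\mathcal P_M$. Let $\ell^{(n)}_\kappa$ correspond to $d_\kappa(n)^{-1/2}$ times the projection onto $\mathcal P_{n,\kappa}$. By Schur's lemma these functions form an orthonormal basis of $L^2(\pi_n)$. We take $\ell_\kappa:=\ell_\kappa^{(M)}$.

Realize $\Gb_M$ as $A(\lambda)$ with $\lambda\sim\pi_M$. The trace of the product of the two projections gives
\begin{align*}
\E\big[\ell_\kappa^{(N)}(Z_N(\lambda))\,\ell_{\kappa'}(\lambda)\big]=\mathbf 1_{\kappa=\kappa'}\frac{d_\kappa(N)}{\sqrt{d_\kappa(N)d_\kappa(M)}}=\mathbf 1_{\kappa=\kappa'}\sqrt{r_\kappa}.
\end{align*}
Hence $\E\ell_\kappa^{(N)}(Z_N(h))=\sqrt{r_\kappa}\,\ell_\kappa(h)$ for almost every $h$, and by continuity for every $h$. These are the coefficients of $f_h/g$ in $L^2(\pi_N)$, so Parseval's identity finishes the proof.
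\end{proof}

To prove the upper bound in Theorem~\ref{thm:opt}, we may assume that $\rho$ is below a small constant. Let $d:=M(M+1)$, and take the random profile $h:=d\lambda/\sum_i\lambda_i$ with $\lambda\sim\pi_M$. Its entries are positive, so $\D_N(h)<\infty$ by \eqref{eqn:L}. The function $\ell_{(1)}$ is a multiple of $\sum_ih_i-d$, so $\ell_{(1)}(h)=0$.

The matrix $A(h)$ is uniform on the sphere of radius $\sqrt d$ in $\sym_M\cong\R^d$. The density of $\|\Gb_M\|_\hs$ is at least $c$ on $[\sqrt d,\sqrt d+1]$. Applying the inequality $F(0)^2\le2\int_0^1(F^2+F'^2)$ along rays therefore gives
\begin{align*}
\E\ell_\kappa(h)^2\le C\,\E\big[\ell_\kappa(\Gb_M)^2+|\nabla\ell_\kappa(\Gb_M)|^2\big]=C(1+2|\kappa|).
\end{align*}
Let $B\sim\Beta(N,M-N)$. Comparing each row of $\kappa$ with a first row shows $r_\kappa\le\prod_i\E B^{2\kappa_i}$. Also $|\kappa|\le\prod_i(2\kappa_i)$, where the product is over nonzero parts. For $j=1,2$, with $(x)_k$ the rising factorial,
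\begin{align*}
\Sigma_j:=\sum_{k\ge j}2k\,\E B^{2k}\le2j\,\E\frac{B^{2j}}{(1-B)^2}=\frac{2j\,(N)_{2j}}{(M)_{2j-2}(M-N-1)(M-N-2)}\le C\rho^{2j}.
\end{align*}
Grouping partitions by their number of parts, we get
\begin{align*}
\E\chi^2(h)\le C\sum_{|\kappa|\ge2,\ \kappa_{N+1}=0}|\kappa|\,r_\kappa\le C\Big(\Sigma_2+\sum_{l\ge2}\Sigma_1^l\Big)\le C\rho^4.
\end{align*}
So some deterministic $h$ has $d_\tv(Z_N(h),\Gb_N)\le\frac12\sqrt{\chi^2(h)}\le C\rho^2$. \qed

\subsection{Proof of Proposition~\ref{prop:forced}}

Let $m_k(h):=\frac1M\sum_i(h_i/M)^k$. This is an invariant polynomial of degree $2k$ on $\sym_M$, so it is a combination of the $\ell_\kappa$ with $|\kappa|\le k$. Under $\pi_M$ its mean is $\mathrm{Cat}_k+O_k(1/M)$ by the usual moment expansion, and its variance is $O_k(M^{-2})$ by the Gaussian Poincar\'e inequality. For $|\kappa|\le k\le N$, each factor in $r_\kappa$ is at least $(N-k+1)/M\ge\rho/k$. Finally, $\chi^2(h)\le\D_N(h)-1\le1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:chi} give
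\begin{align*}
|m_k(h)-\E m_k(\lambda)|^2\le\Var(m_k(\lambda))\sum_{1\le|\kappa|\le k}\ell_\kappa(h)^2\le C_kM^{-2}\rho^{-2k},
\end{align*}
which proves \eqref{eqn:moments}.

For (i) and (ii) we may assume $N\ge2r+1$. Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. The polynomials $\varphi_j(x):=(-1)^j\mathsf U_{2j}(\sqrt x/2)$ are orthonormal for the Marchenko--Pastur law, and $\varphi_j(0)=1$. So the nonnegative polynomial $\varphi:=\big(\frac1{r+1}\sum_{j=0}^r\varphi_j\big)^2$ has degree $2r$, value $1$ at $0$, and integral $1/(r+1)$. Under the hypothesis of (i),
\begin{align*}
1-\alpha\le\frac1M\sum_i\varphi(h_i/M)\le\frac1{r+1}+C_r\frac{M^{2r-1}}{N^{2r}},
\end{align*}
which gives (i). Under the hypothesis of (ii), the Hankel matrix $(m_{i+j+1}(h))_{0\le i,j\le r}$ has rank at most $r$, while $(\mathrm{Cat}_{i+j+1})_{0\le i,j\le r}$ is positive definite. So \eqref{eqn:moments} forces $M^{2r}/N^{2r+1}\ge c_r$. \qed

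\section{Proof of Proposition~\ref{prop:equal}}\label{sec:equal}

Write $h=h^{(K)}$, $S=S_h$, $\theta:=M^2/K$, $\nu:=(N+1)/2$, and $\beta:=2-M/K\in[0,1]$. Let $\psi=\Gamma'/\Gamma$ be the digamma function. We reduce \eqref{eqn:L} to scalar integrals using pivots. The $i$th \emph{pivot} of a positive definite matrix $S$ is
\begin{align}\label{eqn:pivot}
\frac{\det S_{[i]}}{\det S_{[i-1]}}=\min\{x^TSx:x_i=1,\ x_j=0\text{ for }j>i\}.
\end{align}
Denote the pivots of $S$ by $\theta d_i$, and let $v_1,\ldots,v_N$ be the columns of $V$. Given $v_1,\ldots,v_{i-1}$, the vector $v_i$ is uniform on the unit sphere of a space of dimension $M-i+1$. The number $d_i$ is the squared length of its projection onto the subspace $\{x\in\R^K\oplus0:x\perp v_1,\ldots,v_{i-1}\}$, of dimension $K-i+1$. So the $d_i$ are independent, with $d_i\sim\Beta(\frac{K-i+1}2,\frac{M-K}2)$. For $K=M$ this means $d_i=1$.

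\smallskip\noindent
\emph{1. Determinant moments and the lower bound.} For $\lambda\sim\pi_M$, the pivots of the Wishart matrix $S_\lambda$ are independent chi-squared variables with $M-i+2$ degrees of freedom. Let $\Theta(s):=\log\E(\det S)^s-\log\E(\det S_\lambda)^s$. Since $\psi(x)=\log x+O(1/x)$, we have for $|s|\le N$
\begin{align}
\Theta'(s)&=\sum_{i=1}^N\Big[\log\tfrac\theta2+\psi\big(\tfrac{K-i+1}2+s\big)-\psi\big(\tfrac{M-i+1}2+s\big)-\psi\big(\tfrac{M-i+2}2+s\big)\Big]\notag\\
&=\frac\beta M\sum_{i=1}^N(i-2s)+O(N\rho^2+\rho).\label{eqn:Theta}
\end{align}
By Lemma~\ref{lem:real} and \eqref{eqn:polar}, applied to both $h$ and $\lambda$, we have $e^{\Theta(s)}=\E|\det Z_N(h)|^{2s}/\E|\det\Gb_N|^{2s}$ for $s\ge0$. This ratio is at most $\D_N(h)$. Integrating \eqref{eqn:Theta} gives
\begin{align*}
\log\D_N(h)\ge\Theta(N/4)\ge\frac{N^3}M\Big(\frac\beta{16}-C\rho-\frac CN\Big).
\end{align*}
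If $K\ge(\frac12+\eta)M$, then $\beta\ge2\eta$, and the stated lower bound follows. We also record that, by Lemma~\ref{lem:formula}(ii) and \eqref{eqn:Theta},
\begin{align}\label{eqn:L0}
L_h(0)=\frac{L_h(0)}{\E L_\lambda(0)}=e^{\Theta(-\nu)}=e^{O(N^3/M)}.
\end{align}

\smallskip\noindent
\emph{2. The upper bound.} Let $W=\diag(w)\ge0$. If $S>W$, then by \eqref{eqn:pivot} the $i$th pivot of $S-W$ is at most $\theta d_i-w_i$. Since $a=p+\nu$, formula \eqref{eqn:L} gives
\begin{align}\label{eqn:product}
L_h(W)\le L_h(0)\prod_{i=1}^Ne^{w_i/2}\,\E\Big(1-\frac{w_i}{\theta\tilde d_i}\Big)_+^p.
\end{align}
Here $\tilde d_i$ has the law of $d_i$ tilted by $d_i^{-\nu}$. This is $\Beta(k_i,n_i-k_i)$ with $k_i=\frac{K-N-i}2$ and $n_i=\frac{M-N-i}2$.

Put $s=w_i/2$. For $x\ge0$ we have $x^s(1-x)_+^p\le s^sp^p/(p+s)^{p+s}$. So the $i$th factor in \eqref{eqn:product} is at most $e^{\Lambda_i(s)}$, where
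\begin{align*}
\Lambda_i(s):=s+p\log p-(p+s)\log(p+s)+s\log\tfrac\theta2+\log\E\tilde d_i^{\,s}.
\end{align*}
We have $\Lambda_i(0)=0$. Using $\psi'(x)\ge1/x$ and writing $t=2s/M$,
\begin{align*}
\Lambda_i'(s)&=\log\frac\theta{2(p+s)}+\psi(k_i+s)-\psi(n_i+s)\le\log\frac{\theta(k_i+s)}{2(p+s)(n_i+s)}\\
&\le\log\frac{1+(2-\beta)t}{(1+t)^2(1-3\rho)^2}\le C\rho-\frac{\beta t+t^2}{(1+t)^2}.
\end{align*}
This is where $K\ge M/2$ is needed. Since $\beta\ge0$ and $\rho$ is small, the last expression is at most $C\rho$, and it is positive only for $t\le C\min\{\rho/\beta,\sqrt\rho\}$. Hence $\sup_{s\ge0}\Lambda_i(s)\le CN\min\{\rho/\beta,\sqrt\rho\}$. With \eqref{eqn:L0} and \eqref{eqn:product},
\begin{align*}
\log\D_N(h)\le CN^3/M+CN^2\min\{\rho/\beta,\sqrt\rho\}.
\end{align*}
This implies \eqref{eqn:equal}, because $\rho/\beta\le N/(2K-M)$. The final statement of the proposition follows from the two bounds and the monotonicity of $\D_N$ in $N$. \qed

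\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{sec:var}

Logarithmic variance bounds for individual eigenvalues are well known for closely related ensembles \cite{Gus,Dal}. We need a bound that covers the whole spectrum of \eqref{eqn:pi}, so we give a proof. We first count large gaps, and then pass from gaps to eigenvalues by convexity. Let $y_k:=\lambda_k-\lambda_{k+1}$ for $k<M$, and $y_M:=0$.

\smallskip\noindent
\emph{1. Empty intervals.} Let $x_i:=\lambda_i/M$. We claim that for $0<E<4$ and $0<\eta\le E(4-E)/40$,
\begin{align}\label{eqn:empty}
\P[\text{no $x_i$ lies in }(E-\eta,E+\eta)]\le\frac C{(M\eta)^4(4-E)^2}.
\end{align}
We use the loop equation moment method of \cite{BMP}. For $z=E+i\eta$, put
\begin{align*}
m(z):=\frac1M\sum_j\frac1{x_j-z},\qquad u:=m+\frac12,\qquad P:=m^2+m+\frac1z,\qquad\zeta_j:=\frac1z+\frac1{x_j-z}.
\end{align*}
Since $\zeta_j$ vanishes at $x_j=0$, integration by parts against \eqref{eqn:pi} along the vector field $\zeta$ has no boundary terms. For $\phi=P\bar P^2$ it gives
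\begin{align*}
\E[\phi P]=-\frac1M\E[\phi\,m'(z)]+\frac2{M^2}\E\sum_j\zeta_j\,\partial_{x_j}\phi.
\end{align*}
Now $|\zeta_j|\le2/\eta$, $\partial_{x_j}P=-2u/(M(x_j-z)^2)$, and $\frac1M\sum_j|x_j-z|^{-2}=\im m/\eta\le|u|/\eta$. Therefore
\begin{align*}
\E|P|^4\le\frac{\E|u||P|^3}{M\eta}+\frac{24\,\E|u|^2|P|^2}{(M\eta)^2},
\end{align*}
and H\"older's inequality gives $\|P\|_4\le6\|u\|_4/(M\eta)$.

Let $\gamma:=(1/E-1/4)^{1/2}$, so that $\gamma^2\ge(4-E)/16$. The restriction on $\eta$ gives $|1/z-1/E|\le\gamma^2/10$, and hence $|u^2+\gamma^2|\le|P|+\gamma^2/10$. In particular $\|u\|_4^2\le\|P\|_4+2\gamma^2$. When $M\eta\gamma\ge1$, the two norm bounds give $\|P\|_4\le C\gamma/(M\eta)$. So in all cases $|P|\le\gamma^2/10$ outside an event of probability $C(M\eta\gamma)^{-4}$. Outside that event $|u^2+\gamma^2|\le\gamma^2/5$, and since $\im u>0$,
\begin{align}\label{eqn:im}
\gamma/2\le\im m(E+i\eta)\le2\gamma.
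\end{align}
If the interval in \eqref{eqn:empty} is empty, a termwise comparison gives $\im m(E+i\eta/10)\le\frac15\im m(E+i\eta)$. Then \eqref{eqn:im} fails at $\eta$ or at $\eta/10$. This proves \eqref{eqn:empty}.

\smallskip\noindent
\emph{2. Large gaps.} We next show that
\begin{align}\label{eqn:gaps}
\sum_k\P[y_k\ge t]\le CM/t^3\qquad\text{for all }t>0.
\end{align}
Cut the real line into open cells with endpoints in $4M+(t/2)\mathbb Z$. Each gap of length at least $t$ contains a cell that has no eigenvalue and lies in $(0,\lambda_1)$.

Consider the $j$th cell to the left of $4M$, and suppose it lies in $(0,4M)$. Its center $ME$ satisfies $4-E\ge jt/(4M)$ and $E(4-E)\ge t/(2M)$. By \eqref{eqn:empty} with $\eta=t/(80M)$, this cell is empty with probability at most $\min\{1,CM^2/(j^2t^6)\}$. The sum over $j\ge1$ is at most $CM/t^3$.

The number of cells in $(4M,\lambda_1)$ is at most $\lfloor2(\lambda_1-4M)_+/t\rfloor\le8(\lambda_1-4M)_+^3/t^3$. Ledoux and Rider \cite[Theorem 2]{LR} proved that
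\begin{align*}
\P\big[\lambda_1\ge(\sqrt M+\sqrt{M+1})^2(1+\varepsilon)\big]\le Ce^{-cM\varepsilon^{3/2}},\qquad0<\varepsilon\le1.
\end{align*}
Together with Gaussian concentration for $\varepsilon>1$, this gives $\E(\lambda_1-4M)_+^3\le CM$, and \eqref{eqn:gaps} follows. Hence for any weights $\tilde q\in[0,1]^M$ with sum at most $N$,
\begin{align}\label{eqn:weighted}
\sum_k\tilde q_k\,\E y_k^2\le\int_0^\infty2t\min\{N,CM/t^3\}\,dt\le CN^{1/3}M^{2/3}.
\end{align}

\smallskip\noindent
\emph{3. From gaps to eigenvalues.} Regard the vector of gaps as $\lambda$ modulo constant vectors. By \eqref{eqn:pi}, its density is log-concave on a convex cone, and the Hessian of its negative logarithm is the positive definite form
\begin{align*}
\mathcal Q_\lambda(v)=\sum_{j<k}\frac{(v_j-v_k)^2}{(\lambda_j-\lambda_k)^2},\qquad v\in\R^M/\R\mathbf 1.
\end{align*}
The Brascamp--Lieb inequality \cite{BL} bounds the variance of a linear functional $F$ of the gaps by $\E\sup_vF(v)^2/\mathcal Q_\lambda(v)$. Write $\bar v_I$ for the average of $v$ over $I\subset[M]:=\{1,\ldots,M\}$. We apply the inequality to $F(v)=v_i-\bar v_{[M]}$.

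Split $[M]$ repeatedly into two intervals whose sizes differ by at most one. This gives a tree of depth $O(\log M)$ in which each child has at least a third of the size of its parent. Let $\{i\}=I_0\subset I_1\subset\cdots\subset I_J=[M]$ be the intervals containing $i$. Then
\begin{align*}
v_i-\bar v_{[M]}=\sum_{l=1}^J\frac1{|I_{l-1}||I_l|}\sum_{j\in I_{l-1}}\sum_{k\in I_l\setminus I_{l-1}}(v_j-v_k),
\end{align*}
and no pair $\{j,k\}$ occurs twice. For $j,k\in I_l$ we have $(\lambda_j-\lambda_k)^2\le|I_l|\sum_{n\in I_l}y_n^2$. The Cauchy--Schwarz inequality gives
\begin{align*}
(v_i-\bar v_{[M]})^2\le3\,\mathcal Q_\lambda(v)\sum_{l=1}^J\frac1{|I_l|}\sum_{k\in I_l}y_k^2.
\end{align*}
Also $\sum_i\lambda_i$ is chi-squared with $M(M+1)$ degrees of freedom, so $\Var(\bar\lambda_{[M]})\le4$. Multiplying the resulting bound on $\Var(\lambda_i)$ by $q_i$ and summing, we get
\begin{align*}
\sum_iq_i\Var(\lambda_i)\le8N+6\sum_I\bar q_I\sum_{k\in I}\E y_k^2,
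\end{align*}
where $I$ runs over the tree. The intervals at a given depth are disjoint. Giving each $k\in I$ the weight $\bar q_I$ therefore produces weights in $[0,1]$ with sum at most $N$. By \eqref{eqn:weighted}, each of the $O(\log M)$ depths contributes at most $CN^{1/3}M^{2/3}$. \qed

\end{document}
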